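\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\op}[1]{\bigl\| #1 \bigr\|_{\mathrm{op}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\Var}{Var}

\title{HyperAttention Revisited: A Short Proof of the Spectral Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Han, Jayaram,
Karbasi, Mirrokni, Woodruff and Zandieh on HyperAttention. The theorem says that
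their sampling algorithm approximates attention in operator norm and runs in
near-linear time, provided that the softmax matrix has small columns and the row
sums outside a given mask are comparable. The original proof uses three sets of
exceptional rows, two dyadic decompositions and a Chernoff bound. We replace all
of these with one case of Schur's test, which bounds the spectral error by the
average fourth power of the relative errors in the normalizers. What remains is
a bias--variance calculation and Markov's inequality. We analyze the same
algorithm under the same hypotheses, with explicit constants and without fast
matrix multiplication.
\end{abstract}

\section{Introduction}

An attention layer of a Transformer~\cite{vaswani} compares every token with
every other token, so evaluating it directly takes time quadratic in the context
length. Many faster substitutes have been proposed, based for instance on
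sparsity~\cite{reformer} or on low rank~\cite{performer}. Conditional lower
bounds~\cite{alman} indicate that an accurate subquadratic algorithm must assume
something about its input.

KDEformer~\cite{kdeformer} obtained operator-norm guarantees by estimating the
softmax normalizers with kernel density estimation. Han et al.~\cite{hyper} then
showed that uniform sampling can do this job when two parameters of the input are
small. Their algorithm, HyperAttention, is simple, but its analysis is
considerably more involved, and we know of no other proof of its guarantee. The
recent comparison by Schr\"oder and Mackey~\cite{wildcat}, for example, uses the
original bounds. Chen et al.~\cite{chen} analyze uniform sampling by second
moments, but for one fixed query and with bounded key--query similarities. In
this work we show that an equally elementary argument gives the operator-norm
guarantee of HyperAttention.

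\subsection{Problem Statement}

Given $Q,K,V\in\R^{n\times d}$, let $A=\exp(QK^\top)$, with the exponential taken
entrywise. Let $D$ be diagonal with $D_{ii}=\sum_j A_{ij}$, and write $P=D^{-1}A$
for the softmax matrix. The output of attention is $PV$. The task is to find a
diagonal matrix $\tD$ and a sampling matrix $S$ with few rows such that
\begin{equation}\label{eq:goal}
  \op{PV-\tD^{-1}AS^\top SV}\le\varepsilon\,\op{P}\op{V}.
\end{equation}
The input also includes a mask $M\in\{0,1\}^{n\times n}$, which marks the entries
of $A$ to be computed exactly. It splits each row sum as $D_{ii}=h_i+u_i$, where
\[
  h_i=\sum_j M_{ij}A_{ij},\qquad u_i=\sum_j(1-M_{ij})A_{ij}.
\]
The hypotheses of~\cite{hyper} are that $\varepsilon\ge n^{-o(1)}$ and that
\begin{equation}\label{eq:hyp}
  \max_j\|P_{:,j}\|_2^2\le\frac{\alpha}{n}
  \qquad\text{and}\qquad
  \frac{\max_i u_i}{\min_i u_i}\le\kappa
\end{equation}
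for parameters $\alpha,\kappa\le n^{o(1)}$.

\subsection{Our Contributions}

We reprove Theorem~1 of~\cite{hyper}, which appears below as
Theorem~\ref{thm:main}. The difficulty is that \eqref{eq:hyp} allows some rows of
$P$ to be concentrated on a few columns. A small uniform sample misses those
columns, so $\tD$ need not approximate $D$ in every row.

Han et al.\ handle this by isolating the bad rows. They bound the mass lost to
truncation by a dyadic decomposition, define three exceptional sets, and apply a
Chernoff bound to the remaining rows. A second dyadic decomposition, into binary
matrices, shows that any $k$ rows of $P$ form a matrix of norm at most
$12(\alpha k/n)^{1/4}$.

That last estimate is our starting point. We observe that it has a weighted form,
\[
  \op{\diag(z)P}^4\le\frac{\alpha}{n}\sum_i z_i^4,
\]
whose proof takes two lines. With $z_i=D_{ii}/\tD_{ii}-1$, the left side is the
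fourth power of the error caused by $\tD$, and the right side is a sum over rows.
We can therefore take expectations one row at a time. The mean squared relative
error of row $i$ is at most a small multiple of $n\|P_{i,:}\|_2^2$, and these
numbers have average at most $\alpha$. No row has to be classified as good or
bad, so the exceptional sets, both decompositions and the Chernoff bound are
not needed. We also avoid the stable-rank estimate of~\cite{hyper} and its appeal
to rectangular matrix multiplication~\cite{legall}.

The individual tools are classical. The weighted inequality is Schur's
test~\cite{schur} followed by Cauchy--Schwarz, and Han et al.\ apply a Schur-type
argument to each of their binary matrices. Bounding truncation bias by a second
moment is standard in mean estimation (see, e.g.,~\cite{bubeck}). The analysis of
$S$ comes from~\cite{dk,dkm}, and the division of the error between $\tD$ and $S$
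follows~\cite{kdeformer,hyper}. We prove everything that the theorem needs.

\section{Preliminaries}

We assume \eqref{eq:hyp} throughout, so in particular $u_i>0$ and $\kappa\ge1$.
We also assume $n\ge2$ and $V\ne0$, since the other cases are trivial. Logarithms
are natural. The rows of $P$ are probability vectors, so $P$ fixes the all-ones
vector. This and the column bound in \eqref{eq:hyp} give
\begin{equation}\label{eq:basic}
  \op{P}\ge1,\qquad \|P\|_F^2\le\alpha .
\end{equation}
If $\overline Y$ is the average of $k$ independent copies of a random scalar or
matrix $Y$, then expanding the square gives
\begin{equation}\label{eq:var}
  \E\|\overline Y-\E Y\|_F^2
  =\frac{\E\|Y\|_F^2-\|\E Y\|_F^2}{k}\le\frac{\E\|Y\|_F^2}{k}.
\end{equation}
Arithmetic operations, exponentials and random numbers have unit cost. The mask
is given by the list of nonzero positions in each row.

\section{Algorithm}

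Algorithm~\ref{alg:hyper} restates Algorithms~2 and~3 of~\cite{hyper} in our
notation. We write $m$ and $s$ for the two sample sizes, and $c>0$ for the
unspecified constant in their cap $C_i$. Any fixed $c$ will do. All proofs are in
Appendix~\ref{app:proofs}.

\begin{algorithm}[ht]
\caption{HyperAttention~\cite{hyper}}\label{alg:hyper}
\begin{algorithmic}[1]
\STATE {\bf input}: $Q,K,V$, mask $M$, parameters $\varepsilon,\kappa$, sample
  sizes $m,s$
\STATE Draw a uniformly random set $T\subseteq[n]$ of size $\min(m,n)$
\STATE $\tau\gets\max_{j\in T}u_j$ and $\lambda\gets c\,\varepsilon^2m/\log n$
\STATE Draw $\ell_1,\dots,\ell_m$ independently and uniformly from $[n]$
\FOR{$i\in[n]$}
  \STATE $C_i\gets\frac{\lambda}{n}\,(h_i+\tau/\kappa)$
  \STATE $\hu_i\gets\frac nm\sum_{r=1}^m(1-M_{i\ell_r})\min(A_{i\ell_r},C_i)$
  \STATE $\tD_{ii}\gets h_i+\max(\hu_i,\tau/\kappa)$
\ENDFOR
\STATE Draw the $s$ rows of $S$ independently, each equal to
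  $e_j^\top/\sqrt{sp_j}$ with probability $p_j=\|V_{j,:}\|_2^2/\|V\|_F^2$
\STATE {\bf return} $\tD$ and $S$
\end{algorithmic}
\end{algorithm}

\paragraph{Estimating $D$.}
The first lemma is deterministic. It turns an average error over the rows into a
bound on the operator norm.

\begin{lemma}[Rescaling rows]\label{lem:schur}
For every $z\in\R^n$, we have
$\op{\diag(z)P}^4\le\frac{\alpha}{n}\sum_i z_i^4$.
\end{lemma}

The floor $\tau/\kappa$ keeps each relative error bounded, so its fourth power is
controlled by its square. It is therefore enough to bound the bias and variance
of $\hu_i$, which leads to the following estimate.

\begin{lemma}[Error of $\tD$]\label{lem:D}
The output of Algorithm~\ref{alg:hyper} always satisfies
$\op{\tD^{-1}D}\le\kappa^2$, and
\[
  \E\,\op{\tD^{-1}A-P}^4
  \le\alpha^2\kappa^8\Bigl(\frac1m+\frac{\kappa^2}{\lambda}\Bigr).
\]
\end{lemma}

\paragraph{Approximating the product with $V$.}
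For $S$ we use the usual variance bound for a sampled matrix
product~\cite{dk,dkm}, applied to the fixed matrix $P$.

\begin{lemma}[Error of $S$]\label{lem:S}
The output of Algorithm~\ref{alg:hyper} satisfies
$\E\,\op{PS^\top SV-PV}^2\le\frac{\alpha d}{s}\op{V}^2$.
\end{lemma}

\paragraph{Main Theorem.}
Applying Markov's inequality to these two bounds gives the guarantee. Put
\[
  m_0=\left\lceil\frac{1600\,\alpha^2\kappa^8}{\varepsilon^4}
      \Bigl(1+\frac{\kappa^2\log n}{c\,\varepsilon^2}\Bigr)\right\rceil,
  \qquad
  s_0=\left\lceil\frac{400\,\alpha\kappa^4d}{\varepsilon^2}\right\rceil .
\]

\begin{theorem}[HyperAttention guarantee]\label{thm:main}
Let $Q,K,V\in\R^{n\times d}$ and $M\in\{0,1\}^{n\times n}$ satisfy
\eqref{eq:hyp}, and let $\varepsilon>0$. For all $m\ge m_0$ and $s\ge s_0$, the
output of Algorithm~\ref{alg:hyper} satisfies \eqref{eq:goal} with probability at
least $0.98$. If $\alpha,\kappa,1/\varepsilon\le n^{o(1)}$, then $m_0=n^{o(1)}$
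and $s_0\le d\cdot n^{o(1)}$, and with these sample sizes the running time is
$O(d\cdot n^{1+o(1)}+d\cdot\nnz(M))$.
\end{theorem}

Han et al.\ allow $d\cdot n^{o(1)}$ samples in both steps, which we read as an
upper bound. The error guarantee above holds whether or not $m$ contains the
factor $d$, and for $d=n^{o(1)}$ so does the time bound. For larger $d$, our time
bound relies on leaving this unnecessary factor out of $m$. As in~\cite{hyper},
the time is that of producing $\tD$ and $S$.

The proof uses only that $T$ is nonempty and that the caps are not too small.
Theorem~\ref{thm:main} thus remains true if $T$ is a single fixed row and the caps
are removed.

The exponent of $\kappa$ in $m_0$ is larger than in Lemma~1 of~\cite{hyper}, and
that lemma also has a smaller failure probability. Neither difference affects the
main theorem. For completeness, a short addition to our argument recovers both.
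It uses the condition $\alpha\ge\varepsilon^2\kappa$, which is among the input
requirements of Algorithm~2 of~\cite{hyper}.

\begin{proposition}\label{prop:whp}
Fix $a>0$, and suppose that $\varepsilon\le1$ and $\alpha\ge\varepsilon^2\kappa$.
If $m\ge C\kappa^7\alpha^2\varepsilon^{-6}\log n$ for a large enough constant
$C=C(a,c)$, then $\op{\tD^{-1}A-P}\le\varepsilon/2$ with probability at least
$1-2n^{-a}$.
\end{proposition}

\section{Conclusion}

When the softmax matrix has small columns, a spectral approximation requires the
normalizers to be accurate only on average over the rows. The same column bound
makes uniform sampling accurate on average, and the bound on $\kappa$ keeps any
one estimate from being far too small. These three facts, together with the
standard bound for a sampled product, prove the HyperAttention theorem.

\appendix
\section{Omitted proofs}\label{app:proofs}

We begin with the three lemmas.

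\begin{proof}[\bf Proof of Lemma~\ref{lem:schur}]
Let $x$ be a unit vector. Each row of $P$ is a probability vector, so
$(Px)_i^2\le\sum_jP_{ij}x_j^2$. Applying Cauchy--Schwarz and \eqref{eq:hyp} to
each column,
\[
  \|\diag(z)Px\|_2^2\le\sum_jx_j^2\sum_iz_i^2P_{ij}
  \le\Bigl(\sum_iz_i^4\Bigr)^{1/2}\Bigl(\frac{\alpha}{n}\Bigr)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:D}]
Condition on $T$, which fixes $\tau$ and the caps. Since $\tau$ is one of the
$u_j$, \eqref{eq:hyp} gives $u_i/\kappa^2\le\tau/\kappa\le u_i$ for every $i$. The
lower bound implies
\begin{equation}\label{eq:floor}
  \tD_{ii}\ge h_i+\frac{\tau}{\kappa}\ge\frac{D_{ii}}{\kappa^2}
  \qquad\text{and}\qquad
  C_i\ge\frac{\lambda D_{ii}}{\kappa^2n},
\end{equation}
which proves the first claim. The upper bound implies that raising $\hu_i$ to
$\tau/\kappa$ can only move it closer to $u_i$, so
$|\tD_{ii}-D_{ii}|\le|\hu_i-u_i|$.

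Let $z_i=D_{ii}/\tD_{ii}-1$ and $\delta_i=(\hu_i-u_i)/D_{ii}$. The bounds just
obtained give $|z_i|\le\kappa^2$ and $|z_i|\le\kappa^2|\delta_i|$, and hence
\begin{equation}\label{eq:z}
  z_i^4\le\kappa^8\delta_i^2 .
\end{equation}

The ratio $\hu_i/D_{ii}$ is an average of $m$ i.i.d.\ terms, the $r$-th of which
lies in $[0,nP_{i\ell_r}]$. By \eqref{eq:var},
\begin{equation}\label{eq:variance}
  \Var\delta_i\le\frac nm\,\|P_{i,:}\|_2^2 .
\end{equation}
The bias $b_i=-\E\delta_i=\sum_j(1-M_{ij})\max(A_{ij}-C_i,0)/D_{ii}$ lies in
$[0,1]$. Since $\max(A_{ij}-C_i,0)\le A_{ij}^2/C_i$, we get from \eqref{eq:floor}
that
\begin{equation}\label{eq:bias}
  b_i^2\le b_i\le\frac{D_{ii}}{C_i}\,\|P_{i,:}\|_2^2
  \le\frac{\kappa^2n}{\lambda}\,\|P_{i,:}\|_2^2 .
\end{equation}
Finally, $\tD^{-1}A-P=\diag(z)P$. Lemma~\ref{lem:schur} and
\eqref{eq:z}--\eqref{eq:bias} give
\[
  \E\,\op{\tD^{-1}A-P}^4
  \le\frac{\alpha\kappa^8}{n}\sum_i\bigl(\Var\delta_i+b_i^2\bigr)
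  \le\alpha\kappa^8\Bigl(\frac1m+\frac{\kappa^2}{\lambda}\Bigr)\|P\|_F^2
\]
for every $T$, and $\|P\|_F^2\le\alpha$ by \eqref{eq:basic}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:S}]
The matrix $PS^\top SV$ is the average of $s$ independent copies of
$Y=P_{:,j}V_{j,:}/p_j$, where $j$ is drawn from $p$. Rows of $V$ with $p_j=0$
vanish, so $\E Y=PV$. Moreover,
\[
  \E\|Y\|_F^2=\sum_{j:\,p_j>0}\frac{\|P_{:,j}\|_2^2\,\|V_{j,:}\|_2^2}{p_j}
  \le\|P\|_F^2\|V\|_F^2\le\alpha d\,\op{V}^2 .
\]
Now apply \eqref{eq:var} and bound the operator norm by the Frobenius norm.
\end{proof}

The theorem follows by combining the last two lemmas.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:D} and~\ref{lem:S}, Markov's inequality, and the choice of
$m_0$ and $s_0$, each of the bounds
\[
  \op{\tD^{-1}A-P}\le\frac{\varepsilon}{2},\qquad
  \op{PS^\top SV-PV}\le\frac{\varepsilon}{2\kappa^2}\op{V}
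\]
fails with probability at most $0.01$. Suppose that both hold, and write
\[
  \tD^{-1}AS^\top SV-PV=(\tD^{-1}A-P)V+\tD^{-1}D\,(PS^\top SV-PV).
\]
Since $\op{\tD^{-1}D}\le\kappa^2$, this matrix has norm at most
$\varepsilon\op{V}$. As $\op{P}\ge1$, \eqref{eq:goal} follows.

The algorithm evaluates $\nnz(M)$ entries of $A$ for the $h_i$, at most $mn$ for
$\tau$, and at most $mn$ for the $\hu_i$. Each evaluation costs $O(d)$. Mask
lookups take constant time if we mark the positions of the current row in an array
of length $n$ and unmark them afterwards. Computing $p$ and its prefix sums costs
$O(nd)$. Each row of $S$ is drawn by binary search and stored as an index and a
weight. The total time is $O(dmn+d\cdot\nnz(M)+s\log n)$, which is the stated
bound when $m=m_0$ and $s=s_0$.
\end{proof}

This completes the proof of the main theorem. We finish with the optional
refinement.

\begin{proof}[\bf Proof of Proposition~\ref{prop:whp}]
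Let $t=an\log n/m$. If at least $t$ rows have $u_i>\tau$, then $m<n$ and $T$ misses
the $\lceil t\rceil$ rows with the largest $u_i$ (ties being broken in advance).
This has probability at most $e^{-tm/n}=n^{-a}$. Condition on a set $T$ for which
fewer than $t$ rows have $u_i>\tau$.

We keep the notation from the proof of Lemma~\ref{lem:D} and put
$\xi_i=\delta_i-\E\delta_i$. Every row has $z_i^4\le\kappa^8$. If $u_i\le\tau$,
then \eqref{eq:floor} holds with $\kappa$ in place of $\kappa^2$, and the
derivations of \eqref{eq:z} and \eqref{eq:bias} give
\[
  z_i^4\le\kappa^4(\xi_i-b_i)^2
  \le2\kappa^4\xi_i^2+\frac{2\kappa^5n}{\lambda}\,\|P_{i,:}\|_2^2 .
\]

McDiarmid's inequality~\cite{mcdiarmid} states that if a function $f$ of $m$
independent variables changes by at most $\Delta$ when any one variable is changed,
then $\Pr[f>\E f+y]\le\exp(-2y^2/(m\Delta^2))$ for $y>0$. Take $f=\|\xi\|_2$, so
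that $\E f\le\sqrt{\alpha n/m}$ by \eqref{eq:variance} and \eqref{eq:basic}. The
sample $\ell_r$ contributes to $(\hu_i/D_{ii})_{i\in[n]}$ a vector of norm at most
$\frac nm\|P_{:,\ell_r}\|_2\le\sqrt{\alpha n}/m$, so we may take
$\Delta=2\sqrt{\alpha n}/m$. With $y=\sqrt{2a\alpha n\log n/m}$, we get
$\|\xi\|_2^2=O(\alpha n\log n/m)$ except with probability $n^{-a}$. When this
holds, Lemma~\ref{lem:schur} gives
\[
  \op{\tD^{-1}A-P}^4
  \le\frac{\alpha}{n}\Bigl(\kappa^8t+2\kappa^4\|\xi\|_2^2
      +\frac{2\kappa^5\alpha n}{\lambda}\Bigr)
  =O\Bigl(\frac{\log n}{m}\Bigr)
    \Bigl(\alpha\kappa^8+\alpha^2\kappa^4
      +\frac{\alpha^2\kappa^5}{\varepsilon^2}\Bigr),
\]
with constants depending only on $a$ and $c$. Since $\varepsilon\le1\le\kappa$ and
$\kappa\le\alpha/\varepsilon^2$, each term in the last factor is at most
$\alpha^2\kappa^7/\varepsilon^2$. The bound is therefore at most
$(\varepsilon/2)^4$ when $C$ is large enough.
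\end{proof}

\end{document}
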